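# The stochastic EM algorithm when only the observed data model is regular

Claude

*Autonomous unpublished manuscript*

The large-sample theory of the stochastic EM algorithm assumes a regular complete data model. It shows that the simulations add less than 50% to the variance of the maximum likelihood estimator. However, incomplete observation can make a non-regular model regular, as when a threshold or the edge of a support is seen through noise. We ask what the algorithm estimates in this situation.

We first treat a scalar threshold on a latent covariate, with known response distributions on the two sides. Here the stochastic EM estimator is consistent if and only if the limiting distribution of the complete data estimator has mean zero. In the consistent case we find its normal limit. The centre can be inefficient, and the 50% bound can fail: for a symmetric binary response the added fraction of variance tends to 13/16 as the jump shrinks. If the maximizer in the M-step is replaced by the Pitman estimator, exactly 50% is added. We prove the same for compactly supported location families of any dimension, with Hellinger singularities of any order $0<\alpha<2$, observed through smooth noise, under a unimodality condition on the observed data likelihood.

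*Keywords:* EM algorithm; incomplete observations; non-regular models; Pitman estimator; threshold models

## 1. Introduction

The stochastic EM (StEM) algorithm of Celeux and Diebolt (1986) alternates between simulating the missing data and estimating the parameter from the completed sample. A draw $\tilde\theta_n$ from the stationary distribution of the resulting Markov chain serves as an estimator. After a special case by Celeux and Diebolt (1993) and a heuristic argument by Chan and Ledolter (1995), Nielsen (2000) proved, under regularity and tightness conditions, that

$$\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{\mathscr D}N\big(0,\;I^{-1}[2\,\mathrm{Id}-(\mathrm{Id}+F)^{-1}]\big).\tag{1}$$

Here $I$ is the observed data information and $F$ is the fraction of missing information. The chain is centred at the maximum likelihood estimator (MLE), and the simulations add less than 50% to its variance.

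The proof needs the complete data MLE to be asymptotically linear at rate $\sqrt n$. This fails for a threshold or a support parameter, although the observed data model may be perfectly regular. The complete data information is then infinite, and putting $F=\mathrm{Id}$ in (1) suggests the variance $\frac32I^{-1}$. We show that this guess is wrong in general, and that it becomes right after a simple change of the M-step.

Several neighbouring facts are known. The EM algorithm can break down when the support depends on the parameter (Flury and Zoppè 2000). Kamatani (2014) showed that Gibbs samplers for latent cut-points degenerate in large samples. The complete data theory, including the superiority of Bayes estimators over the MLE, is in Ibragimov and Has'minskii (1981) and, for thresholds, in Yu (2012); our tail estimates follow the method of the former. We know of no result on the stationary distribution of StEM in these models.

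### 1.1. The algorithm

Let $X_1,\dots,X_n$ be independent and identically distributed, and let $y_i$ be the observed part of $X_i$. One iteration from the current value $\theta$ has two steps.

*StE-step.* Draw $\tilde X_i\sim\mathscr L_\theta(X\mid Y=y_i)$ independently.

*M-step.* Let the next value be $\theta'=\Psi(Z)$, where $Z$ is the likelihood function of $\tilde X_1,\dots,\tilde X_n$.

For a threshold, $Z$ is a step function and its maximizer is not unique. Let $\Psi_-$ and $\Psi_+$ be the infimum and supremum of the set of maximizers. An *ML rule* is
$$\Psi=(1-\lambda)\Psi_-+\lambda\Psi_+,$$
where $\lambda\in[0,1]$ is fixed or is drawn independently from a fixed distribution in each iteration. This covers the smallest maximizer, the largest, their midpoint, and a random choice between the two. The *Pitman rule* is $\Psi(Z)=\int vZ(v)\,dv/\int Z(v)\,dv$.

### 1.2. Outline of paper

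Section 2 contains two general lemmas and the assumptions. Section 3 gives the criterion for consistency and the limiting distribution in threshold models (Theorem 1), followed by examples. Section 4 shows that the Pitman rule gives the variance $\frac32I^{-1}$ for general singularities (Theorem 2). Section 5 discusses implementation and what remains open.

## 2. Preliminaries

### 2.1. Sequences of Markov chains

Our chains take small steps, so the autoregressive limit behind (1) is replaced by a diffusion.

**Lemma 1.** *Consider a sequence of Markov chains with tight stationary distributions, on subsets of $\mathbb R^d$ that eventually contain every compact set. Suppose that $\varepsilon_n\to0$ and that the increment $\xi$ from $x$ satisfies, uniformly on compact sets,*
$$\varepsilon_n^{-2}E\xi\to-Mx,\qquad\varepsilon_n^{-2}E\xi\xi^T\to A,\qquad\varepsilon_n^{-2}E|\xi|^3\to0 .$$
*If $M$ has positive eigenvalues, the stationary distributions converge to $N(0,\Sigma)$, where $M\Sigma+\Sigma M^T=A$.*

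**Proof.** By the diffusion approximation theorem (Stroock and Varadhan 1979, Theorem 11.2.3), the $\lfloor\varepsilon_n^{-2}\rfloor$-step kernels converge, uniformly on compact sets, to the time-one kernel of the Ornstein–Uhlenbeck process with drift $-Mx$ and diffusion matrix $A$. Every weak limit of the stationary distributions is therefore stationary for this kernel (Nielsen 2000, Proposition 1). The only such distribution is $N(0,\Sigma)$. □

### 2.2. Notation

The observed data have density $h_\theta$, score $s_y(\theta)$, log-likelihood $\ell_n$ and MLE $\hat\theta_n$. The information at the true value $\theta_0$ is $I$. Probabilities and expectations for the simulations, given the data, are written $\tilde P$ and $\tilde E$.

Positive constants $c,C$ may change from line to line and do not depend on $n$ or $\theta$. A variable $R\ge0$ has an *exponential tail* if $P(R>x)\le Ce^{-cx}$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

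The next identity goes back to Pitman (1939).

**Lemma 2.** *Let $N$ be a random point configuration, and consider the family of laws of $N+v$, $v\in\mathbb R^d$. Suppose that the likelihood of $v$ can be normalized to a probability density $g_N$. Then, for integrable $H$,*
$$EH(N)=E\int H(N-v)g_N(v)\,dv.$$
*In particular, if the mean $m$ and covariance $B$ of $g_N$ have finite second moments, then $Em=0$ and $Emm^T=EB$.*

**Proof.** The mixture $\mathcal M$ of the laws of $N+v$ over Lebesgue measure is translation invariant, and $g_N(v)$ is the density of the $v$th law with respect to $\mathcal M$. The right-hand side is $\iint H(N-v)g_N(v)g_N(0)\,d\mathcal M\,dv$. Replace $N$ by $N+v$ and use $g_{N+v}(x)=g_N(x-v)$. For the last claim, note that $m(N-v)=m(N)-v$. □

### 2.3. Assumptions

In Section 3 we have $X=(T,U,W)$ and $Y=(U,W)$, and we make the following assumptions (Assumption T).

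**T1.** The covariate $T$ is uniform on $[0,1]$. Given the surrogate $U=u$, it has a known density $\pi(t|u)$ whose logarithm is Lipschitz in $t$, uniformly in $u$.

**T2.** Given $(T,U)$, the response $W$ has law $Q_-$ if $T\le\theta$ and $Q_+$ otherwise. These laws are known, distinct and mutually equivalent.

**T3.** The parameter set $\Theta\subset(0,1)$ is a compact interval with $\theta_0$ in its interior.

T1 allows logistic or Student measurement errors, and also a surrogate that carries no information.

By sufficiency we replace $W$ by $(dQ_--dQ_+)/(dQ_-+dQ_+)$. Its two laws are then $(1\pm w)\mu(dw)$, where $\mu$ is a non-degenerate probability on $(-1,1)$ with mean zero. Put
$$J_{t,w}(v)=1+w\,\mathrm{sgn}(v-t).$$
The complete data likelihood is $\prod_iJ_{T_i,W_i}(\cdot)$. If $\Pi$ is the distribution function of $\pi$, then
$$h_\theta(y)=1+w\{2\Pi(\theta|u)-1\},$$
and $T$ has conditional density $k_\theta(t|y)=\pi(t|u)J_{t,w}(\theta)/h_\theta(y)$. On $\Theta$ the density $h_\theta$ is bounded below and has a Lipschitz derivative, so the observed data model is regular.

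In Section 4 we have $X=(T,Y)$ with $T=\theta+e$ and $\theta\in\mathbb R^d$, and we make the following assumptions (Assumption S).

**S1.** The error $e$ has a density $f$ that vanishes outside its compact support. For some $0<\alpha<2$,
$$c|x|^\alpha\le\int\{f^{1/2}(e-x)-f^{1/2}(e)\}^2de\le C|x|^\alpha,\qquad|x|\le1 .$$

**S2.** Given $T=t$, $Y$ has a known bounded density $\kappa(y|t)$. The first two $t$-derivatives of $\log\kappa$ are continuous and uniformly bounded.

**S3.** The matrix $I$ is non-singular. Almost surely $\hat\theta_n\to\theta_0$ and, for large $n$, $|\nabla\ell_n(\theta)|\ge cn\min(|\theta-\hat\theta_n|,1)$ for all $\theta$.

S1 holds for the uniform distribution on a convex body ($\alpha=1$), and for Beta$(a,b)$ densities with $\alpha=\min(a,b)<2$. It makes the complete data information infinite. S3 holds if $I$ is non-singular and $\log h_\theta(y)$ is concave in $\theta$, for instance for log-concave $f$ and additive logistic noise.

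## 3. Asymptotic results for threshold models

### 3.1. The limiting experiment

Each rule $\Psi$ commutes with increasing affine maps of the argument and ignores constant factors in $Z$. It is also monotone:

$$\Psi(Z\varphi)\ge\Psi(Z)\quad\text{if }\varphi\ge0\text{ is non-decreasing},\tag{2}$$

and the reverse holds for non-increasing $\varphi$. For the Pitman rule this is the covariance inequality. For $\Psi_\pm$, observe that if $v$ maximizes $Z$ and $v'<v$ maximizes $Z\varphi$, then both points maximize both functions.

Fix a small constant $c_0>0$. Call a step function $Z$ *$R$-tame* if $Z(v)\le e^{R-c_0|v|}$ and $Z=1$ on $(0,e^{-R})$ or on $(-e^{-R},0)$. Its maximizers then lie in $|v|\le R/c_0$, and $Z/\int Z\le e^{2R-c_0|v|}$. Hence, if $Z$ and $Z'$ are $R$-tame and agree on $(-L,L)$,

$$|\Psi(Z)|\le C(1+R),\qquad|\Psi(Z)-\Psi(Z')|\le C(1+R)\min(1,e^{2R-c_0L/2}).\tag{3}$$

**Lemma 3.** *Let $Z$ be a positive process on an interval containing $0$, with $EZ(v)^{1/2}\le e^{-4c_0|v|}$. For each integer $j$, let $O_j$ be the supremum of $Z(v)/Z(j)$ over the unit interval next to $j$ on the side away from $0$ (both sides for $j=0$). If $EO_j\le C$, then $Z(v)\le e^{R-2c_0|v|}$ for some $R$ with an exponential tail.*

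**Proof.** By Markov's inequality, the events $Z(j)>e^{x-4c_0|j|}$ and $O_j>e^{x+2c_0|j|}$ have probabilities at most $Ce^{-x/2-2c_0|j|}$. Sum over $j$. □

For a finite measure $\nu$ on $(-1,1)$, let $N$ be a Poisson process of points $(t,w)$ with intensity $J_{t,w}(0)\,dt\,\nu(dw)$. Put
$$Z(v)=\prod_{(t,w)\in N}J_{t,w}(v)/J_{t,w}(0).$$
For $\nu=\mu$ this is the likelihood ratio process of the shifts $N+v$, and $\Psi(Z)$ is the limit in law of $n$ times the error of the complete data estimator (cf. Yu 2012). Define

$$\Delta(\nu)=E_\nu\Psi(Z),\qquad\Delta_0=\Delta(\mu),\qquad\sigma^2=E_\mu\Psi(Z)^2,$$
$$\chi(w)=E_\mu\int J_{t,w}(0)\{\Psi(ZJ_{t,w})-\Psi(Z)\}\,dt.\tag{4}$$

Let $\Delta_L(\nu)$ and $\chi_L(w;\nu)$ be the corresponding quantities under $\nu$ for $\Psi_L(Z)=\Psi(Z1_{[-L,L]})$, $L\ge1$. The total variation norm is written $\|\cdot\|$.

**Lemma 4.**

*(i) The first two derivatives of $\Delta_L$ have norms at most $CL^2$ and $CL^3$, and the first is integration against $\chi_L(\cdot\,;\nu)$. Moreover, $\Delta_L(\nu')\ge\Delta_L(\nu)$ if $w(\nu'-\nu)(dw)$ is a non-negative measure.*

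*(ii) Uniformly for $\nu$ near $\mu$, $\Delta_L(\nu)-\Delta(\nu)=O(e^{-cL})$. The function $\chi$ is bounded, and $\sup_w|\chi_L(w;\mu)-\chi(w)|=O(e^{-cL})$. Further,*
$$\Delta(\nu)=\Delta_0+\int\chi\,d(\nu-\mu)+o(\|\nu-\mu\|),\qquad\int\chi\,d\mu=-\Delta_0 .$$

*(iii) For an ML rule, $\chi(w)\ge c(1-w)E(1-\lambda)$ for $w>0$, and $-\chi(w)\ge c(1+w)E\lambda$ for $w<0$.*

*(iv) For the Pitman rule, $\Delta_0=0$ and $\chi(w)=2\sigma^2w$.*

**Proof.** (i) For a bounded function of a finite Poisson process, the derivative of the mean with respect to the intensity is the mean effect of adding one point (Last and Penrose 2017, Theorem 19.1). Adding $(t,w)$ multiplies $Z$ by a constant times $J_{t,w}$. Apply this formula once and twice, noting that $|\Psi_L|\le L$ and that the window carries intensity $2L\|\nu\|$. Monotonicity follows from (2).

(ii) We have
$$E_\nu Z(v)^{1/2}=\exp\Big\{v\int w\,d\nu-|v|\int\big(1-\sqrt{1-w^2}\big)d\nu\Big\}.$$
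Also $EO_j\le C$, because a point that multiplies $Z$ by $(1\pm w)/(1\mp w)$ has intensity proportional to $1\mp w$. So Lemma 3 applies for $\nu$ near $\mu$. There is a point within $\eta$ of the origin with probability at most $C\eta$, so we may enlarge $R$ to have $Z=1$ on $(-e^{-R},e^{-R})$. The first claim follows from (3).

The function $ZJ_{t,w}/J_{t,w}(0)$ agrees with $Z$ on $(-|t|,|t|)$. It is $(R+x)$-tame for some $x\ge0$ with $J_{t,w}(0)e^x\le2$. Use (3) together with $\min(1,e^z)\le e^{\gamma z}$ for a small $\gamma>0$. This bounds the expected integrand of (4) by $Ce^{-c|t|}$, and its change under truncation to $[-L,L]$ by $Ce^{-cL}$. The claims on $\chi$ follow.

The expansion of $\Delta$ follows from (i) with $L=\|\nu-\mu\|^{-1/4}$. Differentiating the scaling relation $\Delta(a\mu)=\Delta_0/a$ gives the last identity.

(iii) By (2), the integrand of (4) has the sign of $w$. If $t$ is an interior point of the maximizing set and $w>0$, adding $(t,w)$ moves $\Psi_-$ to $t$. If $w<0$, it moves $\Psi_+$ to $t$. The maximizing set has positive length, and the bounds follow.

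(iv) Lemma 2 gives $\Delta_0=0$. Apply it also to (4), with $g=Z/\int Z$. The difference in braces is translation invariant, so the lemma replaces $J_{t,w}(0)$ by $\int J_{t,w}\,g$. Thus
$$\chi(w)=E\int\mathrm{Cov}_g\big(v,J_{t,w}(v)\big)dt=2w\,E\int\mathrm{Cov}_g(v,1_{\{v>t\}})\,dt=2w\,E\,\mathrm{Var}_g(v).$$
By Lemma 2 again, $E\,\mathrm{Var}_g(v)=\sigma^2$. □

### 3.2. Convergence

Put $a_\theta(y)=\pi(\theta|u)/h_\theta(y)$, so that $s_y(\theta)=2wa_\theta(y)$. Let $\nu_{n,\theta}$ be the measure with mass $a_\theta(Y_i)/n$ at each $W_i$, and let $\nu_\theta$ be its expectation. Since $T$ is uniform,

$$\frac{d\nu_\theta}{d\mu}(w)=1-(\theta-\theta_0)\,w\,\beta_\theta(w),\qquad\beta_\theta(w)=2E\Big[a_\theta(U,w)\frac{\Pi(\theta|U)-\Pi(\theta_0|U)}{\theta-\theta_0}\Big].\tag{5}$$

Here $c\le\beta_\theta\le C$ and $\beta_\theta=\beta_{\theta_0}+O(|\theta-\theta_0|)$.

The divergence $K(\theta)=E\log(h_{\theta_0}/h_\theta)$ has the Lipschitz derivative $K'(\theta)=-2\int w\,d\nu_\theta$. Hence, on a neighbourhood of $\Theta$,

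$$c\le K'(\theta)/(\theta-\theta_0)\le C.\tag{6}$$

Thus the population likelihood has no false maxima.

For the current value $\theta$, let $Z_n(v)$ be the likelihood ratio of $\theta+v/n$ to $\theta$ in the completed sample. Put $\Theta_n=n(\Theta-\theta)$. The scaled step is
$$V=n(\theta'-\theta)=\Psi(Z_n1_{\Theta_n}).$$

**Lemma 5.** *There is a $\delta>0$ such that the following hold for almost every $y$-sequence, all large $n$, all $\theta\in\Theta$ and all $v\in\Theta_n$.*

*(i) For some $R$ with an exponential tail, $Z_n=1$ on $(-e^{-R},e^{-R})$ and*
$$Z_n(v)\le\exp\{R-2c_0|v|+\ell_n(\theta+v/n)-\ell_n(\theta)\}.\tag{7}$$

*(ii) We have $\ell_n(\theta+v/n)-\ell_n(\theta)\le c_0|v|$ if $\theta\le\theta_0+\delta$ and $v\le0$. The same holds if $\theta\ge\theta_0-\delta$ and $v\ge0$.*

**Proof.** Write $Z_n(v)=e^{\ell_n(\theta+v/n)-\ell_n(\theta)}Z_n^*(v)$, where $Z_n^*$ is the likelihood ratio of the conditional densities.

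For $\theta_1<t<\theta_2$, the ratios $k_{\theta_2}/\pi$ and $k_{\theta_1}/\pi$ equal $(1+w)/h_{\theta_2}$ and $(1-w)/h_{\theta_1}$. One of them is at most $1$ and the other is at least $1+c|w|$. The squared Hellinger distance between $k_{\theta_1}$ and $k_{\theta_2}$ is therefore at least $cw^2(\theta_2-\theta_1)$. By the law of large numbers,
$$\tilde EZ_n^*(v)^{1/2}\le e^{-4c_0|v|}.$$
The bounds on $O_j$ and on the nearest jump follow as in Lemma 4, since $k_\theta(t|y)\le CJ_{t,w}(\theta)$ and $|\ell_n'|\le Cn$. Lemma 3 gives (i).

Part (ii) follows from (6), because $\ell_n'/n\to-K'$ uniformly. □

For $|\theta-\theta_0|\le\delta$ the function $Z_n1_{\Theta_n}$ is thus $R$-tame, and $V$ has uniformly bounded moments of all orders. We may take $\delta$ so small that this interval lies in the interior of $\Theta$.

**Proposition 1.** *Under Assumption T the StEM chain is uniformly ergodic. Almost surely, for large $n$, every $\theta$ with $|\theta-\theta_0|\le\delta$ is a fixed point of the EM algorithm.*

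**Proof.** Doeblin's condition holds, since $k_\theta(t|y_i)\ge c(1-|w_i|)$ for all $\theta$ and $t$. The EM step maximizes $\tilde E\log Z_n(v)$. By Jensen's inequality and Lemma 5(ii), this is at most $c_0|v|+2\log\tilde EZ_n^*(v)^{1/2}\le-7c_0|v|$. □

For the rest of this section put $L=(\log n)^2$, $V_L=\Psi_L(Z_n)$ and

$$\psi(y)=a_{\theta_0}(y)\chi(w),\qquad\Gamma=E\{\psi(Y)s_Y(\theta_0)\}=\int w\chi\beta_{\theta_0}\,d\mu .$$

Since $\mu$ charges both signs, Lemma 4 shows that $\int w\chi\,d\mu>0$ and $\Gamma>0$. It also gives $E\psi=-\Delta_0$.

**Lemma 6.**

*(i) Uniformly on $\Theta$, $\tilde EV_L=\Delta_L(\nu_\theta)+o_P(n^{-1/3})$.*

*(ii) Uniformly for $|\theta-\theta_0|\le n^{-1/3}$, we have $\tilde EV_L^2=\sigma^2+o_P(1)$ and*
$$\tilde EV_L=\Delta_0+\frac1n\sum_i\{\psi(Y_i)-E\psi\}-\Gamma(\theta-\theta_0)+o_P(n^{-1/2}).$$

**Proof.** Each of the independent points $(n(\tilde T_i-\theta),w_i)$ falls in the window $[-L,L]$ with probability $O(L/n)$. Use Le Cam's Poisson approximation and the Lipschitz property of $\pi$. In the window, the points are then within $O(L^2/n)$ in total variation of the Poisson process defined by $\nu_{n,\theta}$. Thus
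$$\tilde EV_L=D_n(\theta)+O(L^3/n),\qquad D_n(\theta)=\Delta_L(\nu_{n,\theta}).$$
Averaged over the data, that Poisson process is a sum of $n$ independent processes. Each has mean measure given by $\nu_\theta/n$ and has two or more points in the window with probability $O(L^2/n^2)$. The same approximation gives $ED_n(\theta)=\Delta_L(\nu_\theta)+O(L^3/n)$.

By Lemma 4(i), $D_n$ is $CL^2$-Lipschitz in $\theta$, and changing one $Y_i$ changes it by at most $CL^2/n$. The bounded differences inequality, applied on a grid of mesh $1/n$, proves (i). The same argument for $\Psi_L^2$, together with (3) and (5), proves the claim on $\tilde EV_L^2$.

Changing one $Y_i$ changes $D_n(\theta)-D_n(\theta_0)$ by at most $CL^3|\theta-\theta_0|/n$. Uniformly in the range of (ii), this difference is therefore within $o_P(n^{-1/2})$ of $\Delta_L(\nu_\theta)-\Delta_L(\mu)$. By (5) and Lemma 4, the latter is $-\Gamma(\theta-\theta_0)+O(L^3n^{-2/3})$.

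It remains to expand $D_n(\theta_0)$. Its mixed differences in two observations are $O(L^3/n^2)$. Hence the terms of order two and higher in its Hoeffding decomposition have total variance $O(L^6/n^2)$.

Let $\nu^{(i)}$ be $\nu_{n,\theta_0}$ without the $i$th atom. Up to an additive constant, the $i$th linear term is
$$n^{-1}a_{\theta_0}(y_i)\,E\chi_L(w_i;\nu^{(i)})+O(L^3/n^2).$$
By the Poisson approximation and Lemma 4(ii), this is $n^{-1}\{\psi(y_i)+o(1)\}$ uniformly in $y_i$. The centred errors are independent, so their sum is $o_P(n^{-1/2})$. □

### 3.3. Consistency and asymptotic normality

**Theorem 1.** *Let Assumption T hold, and let the M-step be an ML rule or the Pitman rule.*

*(i) If $\Delta_0\ne0$, then $\limsup_nP(|\tilde\theta_n-\theta_0|\le\eta)\le C\eta$ for all $\eta>0$. In particular, $\tilde\theta_n$ is inconsistent.*

*(ii) If $\Delta_0=0$, put $\bar\theta_n=\theta_0+(n\Gamma)^{-1}\sum_i\psi(Y_i)$. The conditional distribution of $\sqrt n(\tilde\theta_n-\bar\theta_n)$ given the data converges in probability to $N(0,\sigma^2/(2\Gamma))$. Unconditionally,*
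$$\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{\mathscr D}N\Big(0,\;\frac{E\psi^2}{\Gamma^2}+\frac{\sigma^2}{2\Gamma}\Big).\tag{8}$$

**Proof.** We work on sets of data, of probability tending to one, on which the errors in Lemma 6 have deterministic bounds of the stated orders. For $|\theta-\theta_0|\le\delta$, all moments of $V-V_L$ are negligible by (3).

(i) Suppose that $\Delta_0>0$; the other case is symmetric. By (5) and Lemmas 4 and 6, after reducing $\delta$ we have $\Delta_0/2\le\tilde EV\le2\Delta_0$ for $|\theta-\theta_0|\le\delta$.

Start the chain within $\eta<\delta/4$ of $\theta_0$ and run it for $k_n=\lfloor n\delta/(4\Delta_0)\rfloor$ steps. Until it leaves the $\delta$-interval, its martingale part has maximum $O_P(n^{-1/2})$ by Doob's inequality. With probability tending to one, uniformly in the starting point, it therefore stays in that interval and is within $\eta$ of $\theta_0$ at most $5\eta n/\Delta_0$ times.

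Apply the strong Markov property at the first such visit. In $k_n$ steps, the stationary chain makes at most $5\eta n/\Delta_0+o(n)$ visits on average. Dividing by $k_n$ gives the bound $20\eta/\delta+o(1)$.

(ii) Put $x=\sqrt n(\theta-\theta_0)$ and $G_n=n^{-1/2}\sum_i\psi(Y_i)$. We show tightness with $K$ as a drift function.

For $|\theta-\theta_0|\le n^{-1/3}$, Lemma 6 gives

$$\sqrt n\,\tilde EV=G_n-\Gamma x+o(1),\qquad\tilde EV^2=\sigma^2+o(1).\tag{9}$$

By Taylor's formula and (6),

$$n^2\{\tilde EK(\theta')-K(\theta)\}\le-cx^2+C(1+G_n^2).\tag{10}$$

Now let $\theta<\theta_0-n^{-1/3}$; the other side is symmetric. We claim that, on the event $R\le c_0L/8$,

$$K(\theta')\le K(\theta)+K'(\theta)V_L/n+CL^2/n^2.\tag{11}$$

The complement of this event has negligible probability. For $\theta\ge\theta_0-\delta$, (11) follows from (3) and Taylor's formula.

For $\theta<\theta_0-\delta$ the step may be large. We first show that $V\ge V_L-n^{-2}$ by changing $Z_n1_{\Theta_n}$ in three stages:

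- Removing $v>L$ can only lower $\Psi$, by (2).
- Removing $v<-L$ changes $\Psi$ negligibly, because $Z_n\le e^{R-c_0|v|}$ there by Lemma 5.
- Dropping the restriction to $\Theta_n$ inside the window can only lower $\Psi$, by (2).

Since $K$ decreases to the left of $\theta_0$, this gives (11) whenever $\theta'\le\theta_0$.

To exclude overshooting, fix $c_1>0$ smaller than both $c_0\delta/2$ and $K(\theta_0-\delta)$. The points $\vartheta\in\Theta$ with $\vartheta>\theta_0$ and $K(\vartheta)\ge K(\theta)-c_1$ form a possibly empty interval at the right end of $\Theta$. On it, (7) and the uniform law of large numbers give $Z_n\le e^{-c_0\delta n}$. An ML rule does not reach this interval, and the Pitman rule enters it by at most $o(1)$. Hence $\theta'>\theta_0$ implies $K(\theta')\le K(\theta)-c_1/2$, which is stronger than (11). This proves the claim.

By (5) and Lemma 4,
$$\Delta_L(\nu_\theta)\ge\Delta_L\big((1+cn^{-1/3}w)\mu\big)=cn^{-1/3}\Big\{\int w\chi\,d\mu+o(1)\Big\}.$$
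Thus $\tilde EV_L\ge cn^{-1/3}$ by Lemma 6(i). Also $K'(\theta)\le-cn^{-1/3}$, so (11) shows that the left-hand side of (10) is at most $-cn^{1/3}$.

That left-hand side has mean zero under stationarity. Consequently,
$$\tilde E\min\{n(\tilde\theta_n-\theta_0)^2,\,n^{1/3}\}\le C(1+G_n^2).$$
Along any sequence of data sets from our sets with $G_n$ bounded, the chains $x-G_n/\Gamma$ therefore have tight stationary distributions. Their increment is $V/\sqrt n$. By (9), Lemma 1 applies with $\varepsilon_n=n^{-1/2}$, $M=\Gamma$ and $A=\sigma^2$.

Since $G_n=O_P(1)$, the conditional statement follows. The central limit theorem for $G_n$ then gives (8). □

**Corollary 1.** *Let Assumption T hold.*

*(i) With the Pitman rule, $\bar\theta_n=\hat\theta_n+o_P(n^{-1/2})$ and the variance in (8) is $\frac32I^{-1}$.*

*(ii) Suppose that $\mu$ charges $(0,\eta)$ and $(-\eta,0)$ for every $\eta>0$. Then every consistent ML rule has an inefficient centre: $E\psi^2/\Gamma^2>I^{-1}$.*

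**Proof.** For the Pitman rule, Lemma 4(iv) gives $\psi=\sigma^2s_Y(\theta_0)$ and $\Gamma=\sigma^2I$.

In general $\Gamma^2\le IE\psi^2$ by the Cauchy–Schwarz inequality. Equality requires $\chi(w)$ to be proportional to $w$, $\mu$-almost everywhere. For an ML rule, Lemma 4(iii) shows that $\chi$ stays away from zero on at least one side of the origin. □

### 3.4. Examples

If $\mu$ is symmetric, reflection gives $E\Psi_-=-E\Psi_+<0$. An ML rule is then consistent exactly when $E\lambda=\frac12$. This applies to a shift in the mean of a normal response. There the smallest maximizer gives an inconsistent estimator, and the midpoint gives a consistent one with an inefficient centre.

**Example 1 (no ML rule is consistent).** Let a binary response equal $1$ with probability $\frac12$ to the left of the threshold and with probability $\eta$ to the right.

As $\eta\to0$, the ones disappear from the right half of any fixed window. Moving to the right, the likelihood rises by a factor tending to infinity at each one and falls at each zero. Hence $\Psi_+$ converges in law to the position of the point that follows the last one. The bounds in Lemma 3 are uniform in small $\eta$, so the means converge as well.

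The points have unit rate. Going left from the origin, there are $j$ zeros before the first one with probability $2^{-j-1}$. The limiting position has mean $1$ if $j=0$, and mean $-j$ otherwise. Therefore
$$E\Psi_+\to\tfrac12-\sum_{j\ge1}j2^{-j-1}=-\tfrac12 .$$
For small $\eta$, all ML rules thus have $\Delta_0<0$ and are inconsistent. Without a surrogate, the observed data here are simply Bernoulli trials with success probability $\theta/2+(1-\theta)\eta$.

**Example 2 (the 50% bound fails).** Let the two success probabilities be $p>\frac12$ and $q=1-p$, and put $\omega=p-q$. Let $\nu$ have masses $A/2$ at $\omega$ and $B/2$ at $-\omega$. Then $\log Z$ is a multiple of a simple random walk. Its up and down rates are $(qA,pB)$ going right and $(qB,pA)$ going left.

A walk with rates $a<b$ has a maximum $M$ with $P(M\ge k)=(a/b)^k$. Let $\tau_k$ be a sum of $k$ independent busy periods of an M/M/1 queue with these rates. One busy period has mean $1/(b-a)$, variance $(a+b)/(b-a)^3$, and a Laplace transform satisfying $\phi(z)=b/\{a+b+z-a\phi(z)\}$.

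Given $M=k$, the first time at the maximum is distributed as $\tau_k$, by the strong Markov property. Summing over returns to the maximum shows that the further time until it is last left has transform $b/\{a+b+z-a\phi(z)\}$. So the last time at the maximum is distributed as $\tau_{k+1}$.

Mark the left walk with primes. Then $\Psi_-$ is distributed as $\tau_M$ on $\{M>M'\}$ and as $-\tau'_{M'+1}$ otherwise. Summing the geometric series gives
$$E_\nu\Psi_-=\frac{qA}{(pB-qA)^2}-\frac{pA}{(pA-qB)^2}+\frac{pq}{\omega B},\qquad E_\mu\Psi_-^2=\frac{2(1-pq+p^2q^2)}{\omega^4}.$$
The mean of $\Psi_+$ follows by exchanging $A$ and $B$ and changing the sign.

Take $E\lambda=\frac12$. Differentiating at $A=B=1$ gives
$$\chi(\omega)=-\chi(-\omega)=2\omega^{-3}-(1-pq)/\omega .$$
Thus $\psi$ is proportional to the score, and the chain is centred at the MLE. The simulations add the fraction $\sigma^2\omega/\chi(\omega)$ to the variance. If a fair coin chooses between the two extreme maximizers, this fraction is

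$$\frac{2(1-pq+p^2q^2)}{2-\omega^2(1-pq)}.$$

It always exceeds $13/16$. It tends to $13/16$ as $p\to\frac12$, and to $2$ as $p\to1$.

For any other consistent ML rule, $\sigma^2$ is smaller by at most $\frac14E(\Psi_+-\Psi_-)^2$. This is $O(\omega^{-3})$. Indeed, $\Psi_+-\Psi_-$ is one busy period unless $M=M'$. That event has probability $\omega$, and on it the conditional second moment is $O(\omega^{-4})$. Hence the added fraction tends to $13/16$ as $p\to\frac12$ for every consistent ML rule.

## 4. Estimation with general singularities

We now use the Pitman rule under Assumption S. No limiting experiment need exist, so we apply Lemma 2 at finite $n$. The idea is to regard the simulated errors as a sample from a location family of their own.

### 4.1. An auxiliary location family

Put $r=n^{1/\alpha}$ and $\varepsilon=\sqrt n/r$, which tends to zero as a power of $n$. At the current value $\theta$, the simulated errors $e_i=\tilde T_i-\theta$ are independent with densities
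$$f_i(e)=f(e)\kappa(y_i|\theta+e)/h_\theta(y_i).$$
Let $g$ be the density proportional to
$$Z(v)=\prod_if_i(e_i-v/r)/f_i(e_i),$$
and let $m$ and $B$ be its mean and covariance. Put

$$S=n^{-1/2}\sum_i\nabla_t\log\kappa(y_i|\theta+e_i),\qquad s=\tilde ES=n^{-1/2}\nabla\ell_n(\theta),\qquad A_n(\theta)=\tilde EB .$$

**Lemma 7.** *The following hold uniformly in $\theta$ and the data, for large $n$.*

*(i) There is a $\gamma>0$ such that $R=\log\int e^{\gamma|v|^\alpha}g(v)\,dv$ has an exponential tail on an event of probability at least $1-Ce^{-cn}$. For each $\eta>0$, $g$ vanishes on $|v|>\eta r$ except with exponentially small probability. It always vanishes on $|v|>Cr$.*

*(ii) The moments of $m$ and $B$ are bounded, $\tilde Em=0$, and $\tilde Emm^T=A_n(\theta)\ge c\,\mathrm{Id}$.*

*(iii) The covariances between the entries of $B$ and of $S$ tend to zero.*

**Proof.** By S2, the factor multiplying $f$ in $f_i$ is Lipschitz and bounded above and below near the support. Since $\alpha<2$, each $f_i$ satisfies S1 for $|x|\le\eta_0$, with uniform constants. Therefore

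$$\tilde EZ(v)^{1/2}\le e^{-c|v|^\alpha}\quad(|v|\le\eta_0r),\qquad\tilde E|Z(v)-Z(v')|\le C|v-v'|^{\alpha/2}.\tag{12}$$

(i) Except with exponentially small probability, the $e_i$ are $\eta$-dense in the support of $f$. If all $e_i-x$ then lie in the support, we have $|x|\le\eta$, as is seen at the point of the support that minimizes $e^Tx$. This and compactness give the claims on where $g$ vanishes.

Take a unit cube $Q$ in $|v|\le\eta_0r$ at distance $k$ from the origin, and divide it into cubes of side $\zeta$. Comparing $\int_QZ$ with the Riemann sum, (12) gives
$$\tilde E\Big(\int_QZ\Big)^{1/2}\le\zeta^{-d/2}e^{-ck^\alpha}+C\zeta^{\alpha/4}.$$
Choose $\zeta\asymp e^{-ck^\alpha/d}$ and sum over cubes. For small $\gamma$, the integral of $e^{\gamma|v|^\alpha}Z$ over $|v|\le\eta_0r/2$ then has a bounded moment of order $\frac12$.

Using the cube of side $\zeta$ at the origin, (12) also gives $\tilde P(\int Z<\zeta^d/2)\le C\zeta^{\alpha/2}$. These two bounds prove (i).

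(ii) The moment bounds follow from (i) and Jensen's inequality, and the identities from Lemma 2.

Shift all $e_i$ by $\zeta a/r$, where $|a|=1$ and $\zeta$ is a small constant. This changes their joint law by at most $\frac12$ in total variation, and it adds $\zeta a$ to $m$. Hence $\tilde P(|a^Tm|\ge\zeta/2)\ge\frac12$, which bounds $A_n$ below.

(iii) We first approximate an entry of $B$. Its moments are bounded, so it may be truncated with a small $L^2$ error. By the estimates in (i), the integrals defining it may be restricted to a fixed ball, and $\int Z$ is bounded below in probability. By (12), the integrals may then be replaced by Riemann sums, and $\tilde EZ(v)\le1$.

Thus the entry can be approximated in $L^2$, to any accuracy and uniformly for large $n$, by
$$\Phi\big(Z(v_1)^{1/2},\dots,Z(v_k)^{1/2}\big),$$
where the $v_j$ are fixed and $\Phi$ is smooth with compact support. Since $S$ has bounded variance, it suffices to treat $\Phi$.

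Let $\varphi_i$ be a coordinate of $\nabla_t\log\kappa(y_i|\theta+\cdot)$, centred under $f_i$. It is bounded and Lipschitz. Write $1+\zeta_{ij}$ for the $i$th factor of $Z(v_j)^{1/2}$, and put $f_{ij}=f_i(\cdot-v_j/r)$. Then $\tilde E\zeta_{ij}^2\le C/n$, and
$$2\tilde E\{\zeta_{ij}\varphi_i(e_i)\}=\int\varphi_i(f_{ij}-f_i)-\int\varphi_i(f_{ij}^{1/2}-f_i^{1/2})^2=O(r^{-1}+n^{-1}).$$
Expand $\Phi$ to first order in $\zeta_{i1},\dots,\zeta_{ik}$. The coefficients are independent of $e_i$ and have bounded means. The remainder is at most $C\sum_jZ^{(i)}(v_j)\zeta_{ij}^2$, where $Z^{(i)}$ omits the $i$th factor and has mean at most one.

Hence $\tilde E\{\Phi\varphi_i(e_i)\}=O(r^{-1}+n^{-1})$. Summing over $i$ shows that the covariance of $\Phi$ with $S$ is $O(\varepsilon+n^{-1/2})$. □

### 4.2. Asymptotic normality

By Taylor's formula, the complete data likelihood at $\theta+v/r$ is proportional to
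$$g(v)\exp\{\varepsilon S^Tv+\rho(v)\},\qquad|\rho(v)|\le C\varepsilon^2|v|^2.$$
For $t\in\mathbb R^d$, let $g_t$ be the density proportional to $g(v)\exp\{\varepsilon(t+S-s)^Tv+\rho(v)\}$. Denote its mean by $m_t$ and its covariance by $B_t$. The M-step is then $\theta'=\theta+m_s/r$. Put $L=(\log n)^{3/\alpha}$.

**Lemma 8.** *Uniformly in $\theta$, the data and $|t|\le L^3$,*
$$\tilde Em_t=\varepsilon A_n(\theta)t+o(\varepsilon),\qquad\tilde E|m_t-m|^3\to0,\qquad\tilde E|B_t-B|^2\to0.\tag{13}$$
*Moreover, for large $n$ and all $\theta$,*
$$\tilde E\ell_n(\theta')-\ell_n(\theta)\ge\varepsilon^2(c|s|-C).\tag{14}$$

**Proof.** Fix a small $\eta>0$. Consider the event on which $R\le(\log n)^2$, $|S-s|\le\log n$, and $g$ vanishes on $|v|>\eta r$. Its complement has negligible probability, by Lemma 7 and Hoeffding's inequality. All variables below are bounded by powers of $n$, so we may work on this event.

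For $1\le|v|\le\eta r$, the relation $\varepsilon^2=r^{\alpha-2}$ gives

$$\varepsilon^2|v|^2\le\eta^{2-\alpha}|v|^\alpha,\qquad\varepsilon|v|\le n^{-c}|v|^\alpha.\tag{15}$$

If $|t|\le L^3$ and $\eta$ is small, the exponent defining $g_t$ is therefore at most $\gamma|v|^\alpha/2$ on $|v|>L$. On $|v|\le L$ it is $O(\varepsilon L^4)$. Also

$$\int_{|v|>L}e^{3\gamma|v|^\alpha/4}g(v)\,dv\le\exp\{(\log n)^2-\gamma(\log n)^3/4\},\tag{16}$$

which is negligible. Expanding the exponential on $|v|\le L$ gives
$$m_t=m+\varepsilon B(t+S-s)+O(\varepsilon^2L^C),\qquad B_t=B+O(\varepsilon L^C).$$
Lemma 7(ii) and (iii) now yield (13).

The second derivatives of $\log h_\theta$ are bounded, so for some constant $C_0$,

$$\ell_n(\theta')-\ell_n(\theta)\ge\varepsilon s^Tm_s-C_0\varepsilon^2|m_s|^2.\tag{17}$$

For $|s|\le L^3$, (14) follows from (13) and $A_n\ge c\,\mathrm{Id}$.

For $|s|>L^3$ we must control $|m_s|^2$ differently. The two Kullback–Leibler divergences between $g_s$ and $g_0$ have sum $\varepsilon s^T(m_s-m_0)$. Apply the entropy inequality
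$$\int Hg_s\le\mathrm{KL}(g_s\|g_0)+\log\int e^Hg_0$$
with $H(v)=\frac\gamma4|v|^\alpha1_{\{|v|>L\}}$. The logarithm is negligible by (16). Together with (15), this gives
$$\varepsilon^2|m_s|^2\le C\varepsilon^2L^2+\frac{4\eta^{2-\alpha}}\gamma\,\varepsilon s^T(m_s-m_0).$$
Choose $\eta$ with $4C_0\eta^{2-\alpha}/\gamma\le\frac12$. The function $\tau\mapsto s^Tm_{\tau s}$ is non-decreasing, so (17) is at least
$$\tfrac12\varepsilon s^T(m_s+m_0)-C\varepsilon^2L^2\ \ge\ \tfrac12\varepsilon s^T(m_{s/|s|}+m_0)-C\varepsilon^2L^2 .$$
By (13), the mean of the right-hand side is at least $c\varepsilon^2|s|$. □

**Theorem 2.** *Let Assumption S hold, and let the M-step be the Pitman rule. For almost every $y$-sequence, the chain has a stationary distribution for all large $n$. For any choice of these distributions:*

*(i) for almost every $y$-sequence and conditionally on it, $\sqrt n(\tilde\theta_n-\hat\theta_n)\xrightarrow{\mathscr D}N(0,\frac12I^{-1})$;*

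*(ii) unconditionally, $\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{\mathscr D}N(0,\frac32I^{-1})$.*

**Proof.** Put $x=\sqrt n(\theta-\hat\theta_n)$. By S3, $|s|\ge c\min(|x|,\sqrt n)$. For large $n$, the drift in (14) is therefore bounded below by a positive constant outside a compact set.

The function $\ell_n$ is bounded above. The chain is weakly Feller, because $\theta'-\theta$ is a function of the $e_i$ alone and their law is continuous in $\theta$ in total variation. Foster's criterion for Feller chains (Meyn and Tweedie 1993, Theorem 12.3.4) gives a stationary distribution.

The increments of $\ell_n$ along the chain are bounded by $Cn$, so they have mean zero under stationarity. By (14), the stationary mean of $|s|$ is bounded. Hence the stationary distributions of $x$ are tight.

Now let $x$ range over a compact set. By the uniform law of large numbers, $s\to-Ix$ uniformly.

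The matrix $B_s$ is the covariance of the normalized complete data likelihood, so it is a function of the $e_i$ alone. The score of their joint density with respect to $x$ is $S-s$. The derivative of $\tilde EB_s$ in $x$ is thus the covariance of $B_s$ and $S$, which tends to zero by (13) and Lemma 7(iii). Consequently,
$$A_n(\theta)-A_n(\hat\theta_n)\to0$$
uniformly on the compact set.

Pass to a subsequence along which $A_n(\hat\theta_n)$ converges to a matrix $A$, necessarily positive definite. The increment of $x$ is $\varepsilon m_s$. By (13) and Lemma 7(ii), Lemma 1 applies with $M=AI$. Whatever $A$ is, the equation
$$AI\Sigma+\Sigma IA=A$$
has the solution $\Sigma=\frac12I^{-1}$. This proves (i). Part (ii) follows because $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathscr D}N(0,I^{-1})$. □

## 5. Concluding remarks

### 5.1. Implementation issues

In the regular case, estimators that differ by $O(1/n)$ are interchangeable for first-order purposes. In a threshold model, $1/n$ is the size of a whole step, and a bias of this order accumulates until the chain has left the true value. The convention for choosing a maximizer can therefore decide whether the estimator is consistent.

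Averaging $k$ independent chains divides the term $\sigma^2/(2\Gamma)$ in (8) by $k$, but leaves the centre $\bar\theta_n$ unchanged. The loss in Corollary 1(ii) cannot be removed in this way. The Pitman rule removes it at almost no cost, since the maximizer and the mean of the step function both need only one sort of the $\tilde T_i$.

The chains are slow. On the $\sqrt n$ scale, one unit of diffusion time takes $n$ iterations in Theorem 1 and $n^{2/\alpha-1}$ iterations in Theorem 2.

### 5.2. Relaxing the assumptions

We have not treated nuisance parameters, or normal measurement errors, which violate the uniform bounds in T1 and S2. The ML rules have been analysed only for thresholds. When they are inconsistent, we have not identified the limit of the stationary distribution. In Theorem 2, uniqueness of the stationary distribution is neither needed nor claimed.
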